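# A Fourth-Root Law for Quantum Best-Arm Identification with a Shared Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, You, Li, and Childs showed that the best of $n$ bandit arms can be found with $\tilde O\big((\sum_{i\ge2}\Delta_i^{-2})^{1/2}\big)$ quantum queries, where $\Delta_i$ is the gap of the $i$-th best arm. We determine how far this can be improved when all arms are known measurements of one unknown state and only calls to its preparation unitary and the inverse are counted. For arbitrary measurements, in any dimension, $\tilde O\big((\sum_{i\ge2}\Delta_i^{-4})^{1/4}\big)$ queries suffice. For commuting measurements, which include arbitrarily correlated classical rewards, we obtain $\tilde O\big(\max_k\min\{k^{1/4}/\Delta_k,\Delta_k^{-2}\}\big)$. We match this second bound up to poly-logarithmic factors for every vector of biases bounded away from $0$ and $1$, using independent coins with unknown phases. Consequently, finding an $\epsilon$-optimal arm has worst-case query complexity $\tilde\Theta(\min\{n^{1/4}/\epsilon,\epsilon^{-2}\})$. We make no claim about gate complexity.

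## 1 Introduction

Best-arm identification asks which of $n$ random rewards has the largest mean. It abstracts the choice of a move in a game, a hypothesis in a class, or a nearest neighbor in a data set. Wang et al. (2021) gave a quantum algorithm that is quadratically faster than any classical one, and proved it nearly optimal when the arms are unrelated black boxes.

In the applications that motivate their oracle, the arms are often related. In clustering, every arm is a SWAP test against the same vector. In Monte Carlo search, every move can be scored on the same random scenario. When this common input is the expensive resource, a classical algorithm saves a factor of up to $n$ by reusing each sample for all arms. It is much less clear what a quantum algorithm can save while keeping the precision of amplitude estimation. We show that it saves a further square root in the number of arms.

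**Problem setup.** A *shared-source bandit* consists of known operators $0\preceq M_1,\dots,M_n\preceq I$ on a finite-dimensional space and an unknown unitary $U$. Arm $i$ has bias
$$p_i=\langle\psi|M_i|\psi\rangle,\qquad |\psi\rangle=U|0\rangle .$$
The state may include junk on which the $M_i$ act trivially, so purified mixed states are covered. A query is a controlled application of $U$ or $U^\dagger$. All other operations and measurements are free. For the analysis we order the arms so that $p_1>p_2\ge\dots\ge p_n$, put $\Delta_i=p_1-p_i$, and define
$$H=\sum_{i=2}^n\frac1{\Delta_i^2},\qquad H_4=\sum_{i=2}^n\frac1{\Delta_i^4},\qquad \mathcal C=\max_{2\le k\le n}\min\Big\{\frac{k^{1/4}}{\Delta_k},\frac1{\Delta_k^2}\Big\}.$$

For example, $M_i=(I+|v_i\rangle\langle v_i|)/2$ describes SWAP tests against known vectors $v_i$. If $U$ generates a random scenario $\omega$ and $f(i,\omega)\in[0,1]$ is the score of option $i$, then $M_i=\sum_\omega f(i,\omega)|\omega\rangle\langle\omega|$, and the $M_i$ commute. This second example includes agnostic learning of a finite class from a circuit that generates labeled examples.

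One query to $U$ implements the bandit oracle of Wang et al., so their algorithm uses $\tilde O(\sqrt H)$ queries here. Their lower bound does not transfer, since it charges for each evaluation of an arm.

**Contributions.** Our main result is the following.

**Theorem 1.** *Let $\delta\in(0,1)$.*

1. *For every shared-source bandit, a quantum algorithm with no knowledge of the biases outputs the best arm within $\tilde O(H_4^{1/4})$ queries, with probability at least $1-\delta$.*
2. *If the $M_i$ commute, $\tilde O(\mathcal C)$ queries suffice.*
3. *For every vector of biases bounded away from $0$ and $1$, any algorithm with error at most $1/3$ on all inputs needs $\Omega(\mathcal C/\log^2 n)$ queries on some source of independent coins with those biases.*

When all gaps equal $\Delta$, part 1 improves $\sqrt n/\Delta$ to $n^{1/4}/\Delta$. If $\Delta_k\le k^{-1/4}$ for all $k$, then $H_4\le\mathcal C^4\ln n$, so part 1 already matches part 3.

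The algorithm maintains a random population of arms in which better arms are more likely to appear. Its main step takes one classical sample of the population and produces a second, independent sample. The first sample serves only to cancel the mean of a sum of operators. After this cancellation, the costs of the individual arms add in squares. We keep doubling the population until it reveals a good arm.

**Related work.** Minimum finding over amplitude estimates selects an $\epsilon$-optimal arm with $\tilde O(\sqrt n/\epsilon)$ queries (Wiebe et al. 2015), and Bae (2026) removes a logarithmic overhead from this approach. With a shared source, the same number of queries estimates all $n$ biases (Huggins et al. 2022; Cornelissen et al. 2022). Van Apeldoorn et al. (2023) replace $n$ by $\|\sum_iM_i^2\|$. Estimating all biases requires $\Omega(\min\{\sqrt n/\epsilon,\epsilon^{-2}\})$ queries in general (van Apeldoorn 2021), so our results separate selection from estimation polynomially.

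Using only copies of the state, the threshold search of Bădescu and O'Donnell (2021) needs $\mathrm{polylog}(n)/\epsilon^2$ of them. To our knowledge, the best previous bound for general $M_i$ was therefore $\tilde O(\min\{\sqrt H,\Delta_2^{-2}\})$. Buchholz et al. (2023) study the opposite change of model, in which the bandit oracle is weakened.

We borrow several ideas. We obtain circuits from the adversary characterization of state conversion (Lee et al. 2011; Belovs 2015; Belovs and Yolcu 2023). Our cost has the form of a flow energy, as in learning graphs (Belovs 2012). Our auxiliary register is a quantum analogue of the Poisson auxiliary variables of Zhang and De Sa (2019). The lower bound uses the alternative instances of Mannor and Tsitsiklis (2004) and Wang et al., an adversary argument (Ambainis 2002), and a Fourier view of a random oracle (Zhandry 2019).

## 2 Preliminaries

**Definitions and notation.** We write $\langle D\rangle_\psi=\langle\psi|D|\psi\rangle$. Inner products are conjugate-linear in the first argument. The notation $\tilde O$ hides factors polynomial in $\log(n/(\delta\Delta_2))$, or in $\log(n/(\delta\epsilon))$ when an accuracy $\epsilon$ is given. It hides no dependence on the dimension.

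**Poisson processes.** A *population* $\lambda$ is a finite multiset of points, called *particles*. We write $\mathrm{Poi}(w)$ for the Poisson process with integrable intensity $w$. It has density $e^{-\int w}\prod_{z\in\lambda}w(z)$ with respect to $d\lambda=\sum_j dz_1\cdots dz_j/j!$. The union of two independent samples has law $\mathrm{Poi}(2w)$. We use three standard identities (Last and Penrose 2017):
$$\mathbb E\sum_{z\in\lambda}F(z,\lambda)=\int w(z)\,\mathbb E F(z,\lambda+z)\,dz,\tag{1}$$
$$\frac{d}{d\kappa}\mathbb E_{\mathrm{Poi}(\kappa w)}\,g(\lambda)=\int w(z)\,\mathbb E_{\mathrm{Poi}(\kappa w)}[g(\lambda+z)-g(\lambda)]\,dz,\tag{2}$$
$$\mathbb E\Big(\sum_{z\in\lambda}a(z)\Big)^{\otimes q}=\sum_{\mathcal P}\ \bigotimes_{B\in\mathcal P}\int w(z)\,a(z)^{\otimes B}\,dz .\tag{3}$$
In (3), $a$ is vector-valued and $\mathcal P$ ranges over the partitions of the $q$ tensor positions.

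**Coherent states.** For $\rho\succeq0$, define the unit vector
$$c(\rho,\psi)=e^{-\langle\rho\rangle_\psi/2}\bigoplus_{j\ge0}\frac{(\rho^{1/2}\psi)^{\otimes j}}{\sqrt{j!}}.$$
Then
$$\langle c(\rho,\psi),c(\rho,\phi)\rangle=\exp\big(\langle\psi|\rho|\phi\rangle-\tfrac12\langle\rho\rangle_\psi-\tfrac12\langle\rho\rangle_\phi\big).\tag{4}$$

**State conversion.** The next lemma is a form of the catalyst construction of Belovs and Yolcu (2023). Appendix A gives a proof.

**Lemma 1.** *Let $\mathcal U$ be a finite set of oracles, let $\psi_U=U|0\rangle$, and let $\Psi_U$ be unit vectors. Suppose that for all $U,V\in\mathcal U$,*
$$\langle\Psi_U,\Psi_V\rangle=1+E(U,V)+\overline{E(V,U)},$$
$$E(U,V)=\langle u_U,(\psi_V-\psi_U)\otimes v_V\rangle+\langle e_U,f_V\rangle .$$
*If $\max\|u_U\|\cdot\max\|v_U\|\le Q$ and $\max\|e_U\|\cdot\max\|f_U\|\le\eta^2$, then one algorithm with $O(1+Q/\eta^2)$ queries prepares $\Psi_U$ to within $O(\eta)$ for every $U\in\mathcal U$.*

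We call the two parts of $E$ a *query term* and an *error term*, and the corresponding products of norms their *sizes*. By rescaling and taking direct sums, a sum of terms of one kind is again such a term, and its size is at most the sum of their sizes.

## 3 Fast Quantum Algorithm for a Shared Source

This section proves the upper bounds.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 3 outputs the best arm of a shared-source bandit within $\tilde O(H_4^{1/4})$ queries. If the $M_i$ commute, it does so within $\tilde O(\mathcal C)$ queries.*

We first build the sampling routine $\mathsf{Regenerate}$. We use it in $\mathsf{Find}$, which looks for an arm just below a given threshold. We then lower the threshold at finer and finer resolution until the best arm is isolated.

### 3.1 Regenerate and Find

Fix a set of arms $A$, a threshold $\theta\in[0,1]$, and a length $L\ge1$. Put $Y_i=M_i-\theta I$, so that $\|Y_i\|\le1$. A particle is a pair $(i,s)\in A\times[0,L+1]$. It is *terminal* if $s>L$. Write $\bar s=\min\{s,L\}$.

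Given a known measurable function $\mu(s)$, bounded above and away from zero, define
$$w_\psi(i,s)=\mu(s)\,e^{\bar s\langle Y_i\rangle_\psi},\qquad W_\psi(i,s)=\int_s^{L+1}w_\psi(i,s')\,ds' .$$
We omit $\psi$ when it is the true state. An arm with $p_i<\theta$ is exponentially unlikely to have particles far beyond $\bar s=1/(\theta-p_i)$.

**Lemma 2 (Correctness and complexity of $\mathsf{Regenerate}$).** *Let $\eta\in(0,1)$, $\sigma\ge L$ and $N\ge\max\{n,L\}$. There is an algorithm $\mathsf{Regenerate}$ that maps a population $\Xi$ to a population $\Xi'$, makes $O(\sigma\eta^{-3}\log(N/\eta))$ queries, and has the following property. Suppose that $w$ has total mass at most $N$, that $W/w\le N$, and that*
$$\sum_{i\in A}\int_0^{L+1}\bar s^2w(i,s)\,ds\le\sigma^2,\qquad \sum_{i\in A}\int_0^L\frac{W(i,s)^2}{w(i,s)}\,ds\le\sigma^2.\tag{5}$$
*If $\Xi\sim\mathrm{Poi}(w)$, then $(\Xi,\Xi')$ is within total variation distance $O(\eta)$ of two independent samples of $\mathrm{Poi}(w)$.*

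The proof, in Appendix B, grows the intensity from $0$ to $w$. New particles enter at $s=0$, where they carry no information about $\psi$, and then move outward. Moving a particle of arm $i$ contributes a multiple of $Y_i\psi$ to a query term. These contributions could all point in the same direction. We prevent this by subtracting the corresponding sum over $\Xi$, which has the same mean.

Now fix a power of two $T\ge\max\{2,L\}$, which is a guess for the query budget. Let $\eta$ be the largest power of two below $c/\log^4(nT)$, for a sufficiently small absolute constant $c$. Set
$$K=\lceil\ln(n/\eta^2)\rceil,\qquad \sigma^2=\frac{6T^2\ln(1+T)}{\eta^2},\qquad N=\frac{3nT^2}{\eta},$$
$$\mu(s)=\begin{cases}(1+s)/T^2,&s\le L,\\ 1,&s>L.\end{cases}$$

> **Algorithm 1: $\mathsf{Find}(A,\theta,L)$**
>
> Start with $\Xi=\emptyset$, and let $\kappa$ be the largest power of two below $\eta/(3n)$. Repeat:
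>
> 1. If $\Xi$ contains a terminal particle, return its arm.
> 2. If $\kappa\ge1/\eta$, return *none*.
> 3. If $\sum_{(i,s)\in\Xi}(1+s)^2>T^2/\eta^2$, abort.
> 4. Run $\mathsf{Regenerate}$ on $\Xi$, with $\kappa\mu$ in place of $\mu$. Add its output to $\Xi$, and double $\kappa$.

**Lemma 3 (Correctness and complexity of $\mathsf{Find}$).** *Algorithm 1 makes $T\,\mathrm{polylog}(nT)$ queries. Suppose that $p_i\le\theta$ for all $i\in A$. Then, with probability $1-O(K\eta)$:*

- *(a) any arm $i$ it returns has $p_i\ge\theta-K/L$;*
- *(b) if it returns none, then $p_i<\theta-1/L$ for all $i\in A$;*
- *(c) if $\sum_{i\in A}\min\{L,1/(\theta-p_i)\}^4\le T^4$, it does not abort.*

The proof is also in Appendix B. It shows where the fourth root comes from. Up to logarithmic factors, nonterminal particles contribute $H_4/T^2$ to the sums in (5), and terminal particles contribute $T^2$. The two balance at $T=H_4^{1/4}$.

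### 3.2 Identifying the best arm

> **Algorithm 2: $\mathsf{Trial}(A,T)$**
>
> 1. If $|A|=1$, return its arm. Otherwise set $\theta=1$.
> 2. For $L=1,2,4,\dots,T$:
>    - While $\mathsf{Find}(A,\theta,L)$ returns *none*, decrease $\theta$ by $1/L$. Let $a$ be the arm it finally returns.
>    - Call $\mathsf{Find}(A\setminus\{a\},\theta-j/L,L)$ for $j=0,\dots,K$, stopping as soon as a call returns an arm. If all calls return *none*, return $a$.
> 3. Abort.
>
> Also abort if a call aborts, if a threshold is negative, or if one value of $L$ requires more than $3K+2$ calls.

> **Algorithm 3: $\mathsf{BestArm}(\delta)$**
>
> For $T=2,4,8,\dots$, perform $\Theta(\log(T/\delta))$ independent runs of the two steps below. If more than half of the runs return the same arm, output it.
>
> 1. If the $M_i$ do not commute, let $A=[n]$. If they commute, measure $O(T\log n)$ copies of $\psi$ in a common eigenbasis, form the empirical means $\hat p_i$, and let $A=\{i:\hat p_i\ge\max_j\hat p_j-1/(4\sqrt T)\}$.
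> 2. Run $\mathsf{Trial}(A,T)$.

Write $H_4(A)=\sum_{i\in A\setminus\{1\}}\Delta_i^{-4}$.

**Lemma 4 (Correctness and complexity of $\mathsf{Trial}$).** *Algorithm 2 makes $T\,\mathrm{polylog}(nT)$ queries. Suppose that $1\in A$. With probability at least $0.9$, it returns no suboptimal arm, and it returns arm $1$ if $T\ge5K\,H_4(A)^{1/4}$.*

*Proof.* Assume $|A|\ge2$. There are $O(K\log T)$ calls to $\mathsf{Find}$, which gives the query bound. A threshold is lowered only after the answer *none*. So as long as (b) has held, every call meets the hypothesis of Lemma 3, and no threshold is negative. By the choice of $\eta$, with probability at least $0.9$ all calls satisfy (a)–(c). Assume that they do.

When $a$ is found, (a) gives $\theta-K/L\le p_a\le p_1\le\theta$. Hence each value of $L$ starts with $\theta-p_1\le2K/L$, and the limit of $3K+2$ calls is respected. If $a$ is returned, then (b) shows that every other arm of $A$ has bias below $\theta-(K+1)/L<p_a$. Thus $a=1$.

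Now suppose that $T\ge5K\,H_4(A)^{1/4}$. Let $\Delta$ be the smallest gap in $A\setminus\{1\}$, and let $L^*$ be the first power of two above $2K/\Delta$. Then $L^*\le4K/\Delta\le T$.

Every threshold $\theta'$ used with length $L$ is at least $p_1-K/L$. For $i\ne1$, either $L<2K/\Delta_i$ or $\theta'-p_i\ge\Delta_i/2$. So for $L\le L^*$ the sum in (c) is at most
$$(4K/\Delta)^4+(2K)^4H_4(A)\le T^4,$$
and no call aborts. If $L^*$ is reached, then (a) forces $a=1$. All other arms have bias below $\theta-2K/L^*$, so by (a) the next $K+1$ calls return *none*. ∎

*Proof of Theorem 2.* In the commuting case, Hoeffding's inequality gives $|\hat p_i-p_i|\le1/(8\sqrt T)$ for all $i$ with probability at least $0.95$. Then $1\in A$, and every $k\in A$ has $\Delta_k\le1/(2\sqrt T)$.

In both cases, a run therefore satisfies the conclusions of Lemma 4 with probability at least $0.85$. With a suitable constant in the number of runs, a majority do so except with probability $\delta/T$. These probabilities sum to at most $\delta$. Outside these events the output is correct, and it is produced once $T\ge5KH_4^{1/4}$. Summing the costs over $T$ gives $\tilde O(H_4^{1/4})$.

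Suppose that the $M_i$ commute and $T\ge\mathcal C$. Each $k\in A\setminus\{1\}$ has $\Delta_k^{-2}\ge4T>\mathcal C$, so the definition of $\mathcal C$ forces $\Delta_k^{-4}\le\mathcal C^4/k$. Hence $H_4(A)\le\mathcal C^4\ln n$, and the algorithm stops once $T\ge5K\mathcal C(\ln n)^{1/4}$. ∎

The same routines handle the PAC setting, where ties are allowed and any arm with $p_i\ge p_1-\epsilon$ is acceptable.

**Corollary 1.** *For $n\ge2$ and $\epsilon\le1/36$, finding an $\epsilon$-optimal arm of a shared-source bandit with probability at least $1-\delta\ge2/3$ has worst-case query complexity $\tilde\Theta(\min\{n^{1/4}/\epsilon,\epsilon^{-2}\})$.*

*Proof.* Take the least power of two $T$ with $T\ge4Kn^{1/4}/\epsilon$. Run $\mathsf{Trial}([n],T)$ without the calls on $A\setminus\{a\}$, up to the first $L\ge2K/\epsilon$. Condition (c) holds because $nL^4\le T^4$. So with probability at least $0.9$, the last arm $a$ is $\epsilon/2$-optimal. Repeat $O(\log(1/\delta))$ times, estimate the candidates to within $\epsilon/4$ by amplitude estimation (Brassard et al. 2002), and return the best one.

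The bound $\tilde O(\epsilon^{-2})$ is known. Given $\theta$ and $\mathrm{polylog}(n/\delta)/\epsilon^2$ copies of $\psi$, threshold search either finds $i$ with $p_i>\theta-\epsilon$ or correctly reports that all $p_i\le\theta$, with probability at least $1-\delta$ (Bădescu and O'Donnell 2021). Binary search on $\theta$ then finds an $O(\epsilon)$-optimal arm.

For the lower bound, use the instances of Appendix C with $p=1/4$, $p_1=1/2+9\epsilon$, and all other biases $1/2$. In each of them, only the best arm is $\epsilon$-optimal. ∎

## 4 Quantum Lower Bound

A *coin source* is a unitary $U$ with
$$U|0\rangle=\sum_{\omega\in\{0,1\}^n}\sqrt{P(\omega)}\,e^{\mathrm i\varphi_\omega}|\omega\rangle,$$
where $P$ is a product of Bernoulli distributions and the phases $\varphi_\omega$ are arbitrary. Here $|0\rangle$ is an additional basis vector, and $M_i$ projects onto the strings with $\omega_i=1$. The phases are the only junk.

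**Theorem 3.** *Fix $p\in(0,1/2)$ and biases $p_1>p_2\ge\dots\ge p_n$ in $[p,1-p]$. Consider an algorithm that outputs a wrong arm with probability at most $1/3$ on every coin source with a unique best arm. Suppose that on every coin source with biases $p_1,\dots,p_n$ it outputs arm $1$ within $T$ queries with probability at least $2/3$. Then for every $2\le k\le n$,*
$$T=\Omega\Big(\min\Big\{\frac{k^{1/4}}{\Delta_k\sqrt{\log k}},\ \frac1{\Delta_k^2\log^2k}\Big\}\Big),$$
*where the constant depends only on $p$.*

We compare the given instance with $k-1$ alternatives, each of which promotes one arm to first place. With uniformly random phases, the Fourier transform of the phase register records a signed histogram of the outcomes the algorithm has created. We weight the adversary's inner products by the square root of the likelihood ratio of this histogram.

Creating a sample then makes no progress, and removing one makes little progress because the coins are independent. The weights must be capped, and an algorithm gains by pushing many likelihood ratios past the cap. Balancing this gain against the cost of pushing gives the exponent $1/4$. Appendix C contains the proof.

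## 5 Conclusions

When all arms measure a common source, the $\ell_2$ norm of the inverse gaps in the bound of Wang et al. can be replaced by their $\ell_4$ norm. For commuting measurements and biases bounded away from $0$ and $1$, combining this with classical elimination is optimal up to poly-logarithmic factors. Several questions remain.

- Can the algorithm be implemented with polynomially many gates and uses of the $M_i$?
- Do $\tilde O(\mathcal C)$ queries suffice for every gap profile when the $M_i$ do not commute?
- What is the optimal tradeoff between queries to the source and evaluations of the arms?

## References

- Ambainis, A. 2002. Quantum lower bounds by quantum arguments. *JCSS* 64.
- van Apeldoorn, J. 2021. Quantum probability oracles & multidimensional amplitude estimation. *TQC*.
- van Apeldoorn, J.; Cornelissen, A.; Gilyén, A.; Nannicini, G. 2023. Quantum tomography using state-preparation unitaries. *SODA*. arXiv:2207.08800.
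- Bădescu, C.; O'Donnell, R. 2021. Improved quantum data analysis. *STOC*.
- Bae, E. 2026. Query-optimal quantum minimum finding from numerical estimators. arXiv:2611.26606.
- Belovs, A. 2012. Learning-graph-based quantum algorithm for $k$-distinctness. *FOCS*.
- Belovs, A. 2015. Variations on quantum adversary. arXiv:1504.06943.
- Belovs, A.; Yolcu, D. 2023. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.
- Brassard, G.; Høyer, P.; Mosca, M.; Tapp, A. 2002. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305.
- Buchholz, S.; Kübler, J. M.; Schölkopf, B. 2023. Multi-armed bandits and quantum channel oracles. arXiv:2301.08544.
- Cornelissen, A.; Hamoudi, Y.; Jerbi, S. 2022. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*.
- Huggins, W. J.; Wan, K.; McClean, J.; O'Brien, T. E.; Wiebe, N.; Babbush, R. 2022. Nearly optimal quantum algorithm for estimating multiple expectation values. *Physical Review Letters* 129.
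- Last, G.; Penrose, M. 2017. *Lectures on the Poisson Process*. Cambridge University Press.
- Lee, T.; Mittal, R.; Reichardt, B. W.; Špalek, R.; Szegedy, M. 2011. Quantum query complexity of state conversion. *FOCS*.
- Mannor, S.; Tsitsiklis, J. N. 2004. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5.
- Wang, D.; You, X.; Li, T.; Childs, A. M. 2021. Quantum exploration algorithms for multi-armed bandits. *AAAI*. arXiv:2007.07049.
- Wiebe, N.; Kapoor, A.; Svore, K. 2015. Quantum algorithms for nearest-neighbor methods for supervised and unsupervised learning. *QIC* 15. arXiv:1401.2142.
- Zhandry, M. 2019. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*.
- Zhang, R.; De Sa, C. 2019. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*.

## Appendix A: Preliminaries on State Conversion

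*Proof of Lemma 1.* Since $\mathcal U$ is finite, all auxiliary spaces may be taken finite-dimensional. Rescale so that $\|u_U\|^2,\|v_U\|^2\le Q$ and $\|e_U\|,\|f_U\|\le\eta$. Write $U$ also for $U\otimes I$, and put $a_U=U^\dagger u_U$ and $b_U=|0\rangle\otimes v_U$. The query term equals $\langle Ua_U,Vb_V\rangle-\langle a_U,b_V\rangle$.

Let $x_U^\pm=(a_U\pm b_U)/\sqrt2$ and $y_U^\pm=(e_U\pm f_U)/\sqrt2$. Expanding the inner products shows that the hypothesis is exactly the statement that the two families
$$(|0\rangle\oplus y_U^+)\oplus(Ux_U^+\oplus x_U^-)\qquad\text{and}\qquad(\Psi_U\oplus y_U^-)\oplus(x_U^+\oplus Ux_U^-)$$
have the same Gram matrix. Put $x_U=x_U^+\oplus Ux_U^-$, so that $\|x_U\|^2\le2Q$. There is then a unitary $\mathcal T$, independent of $U$, with
$$\mathcal T\big[(|0\rangle\oplus y_U^+)\oplus(U\oplus U^\dagger)x_U\big]=(\Psi_U\oplus y_U^-)\oplus x_U .$$

Take $q$ copies of the first summand and one of the second. In round $j$, apply $U\oplus U^\dagger$ to the second summand, then apply $\mathcal T$ to it and the $j$-th copy. These $q$ rounds map
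$$q^{-1/2}\big[(|0\rangle\oplus y_U^+)^{\oplus q}\oplus x_U\big]\ \longmapsto\ q^{-1/2}\big[(\Psi_U\oplus y_U^-)^{\oplus q}\oplus x_U\big].$$
Deleting $y_U^\pm$ and $x_U$ changes each side by $O(\eta+\sqrt{Q/q})$. The left side becomes a fixed state, and the right side becomes $\Psi_U$ tensored with a fixed state. Take $q=1+\lceil Q/\eta^2\rceil$. ∎

## Appendix B: Proof Details of the Quantum Upper Bound

### B.1 Proof of Lemma 2

**A path of states.** Fix $\Xi$ for now. For a population $\lambda$, let $S_i(\lambda)$ be the sum of $\bar s$ over its particles with arm $i$. Let $\ell\ge1$ be an integer chosen later, and let $m=32\ell\sigma$. For $t\in[0,1]$ define
$$X=\sum_i\big(S_i(\lambda)-t^2S_i(\Xi)\big)Y_i,\qquad \rho=mI+X+m(X/m)^{2\ell}.$$
These operators depend on $(t,\lambda)$ but not on the oracle. We have $\rho\succeq0$, because $1+x+x^{2\ell}\ge0$ for all real $x$. The derivative of $\rho$ with respect to $X$ in the direction $Y_i$ is $Y_i+R_i$, where $R_i$ is the Hermitian operator
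$$R_i=\sum_{j=0}^{2\ell-1}(X/m)^j\,Y_i\,(X/m)^{2\ell-1-j}.$$

For any unit vector $\psi$, let $\nu_\psi$ be the density of $\mathrm{Poi}(t^2w_\psi)$, and put
$$\Psi_{\psi,t}(\lambda)=\sqrt{\nu_\psi(\lambda)}\;c(\rho,\psi).$$
This is a unit vector in the space of square-integrable vector-valued functions of $\lambda$. Measuring $\lambda$ in $\Psi_{\psi,1}$ gives an exact sample of $\mathrm{Poi}(w_\psi)$. We will apply Lemma 1 to these states.

**The derivative of the Gram matrix.** Fix unit vectors $\psi$ and $\phi$. For Hermitian $D$, write
$$a(D)=\langle D\psi,\phi-\psi\rangle,\qquad b(D)=\langle\psi|D|\phi\rangle-\tfrac12\langle D\rangle_\psi-\tfrac12\langle D\rangle_\phi .$$
Then $b(D)$ is the average of $a(D)$ and the conjugate of the same expression with $\psi$ and $\phi$ exchanged. By (4),
$$G_t:=\langle\Psi_{\psi,t},\Psi_{\phi,t}\rangle=\int\sqrt{\nu_\psi\nu_\phi}\;e^{b(\rho)}\,d\lambda .$$
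Differentiation under the integrals below is justified because $|e^{b(\rho)}|\le1$, all other factors produced by differentiation grow polynomially in $|\lambda|$, and Poisson variables have all moments.

For $t>0$ put $g=\sqrt{\nu_\phi/\nu_\psi}\,e^{b(\rho)}$. The product rule gives $\dot G_t=E_t(\psi,\phi)+\overline{E_t(\phi,\psi)}$, where
$$2E_t(\psi,\phi)=\int\dot\nu_\psi\,g\,d\lambda+\int\nu_\psi\,g\,a(\dot\rho)\,d\lambda,\qquad \dot\rho=-2t\sum_iS_i(\Xi)(Y_i+R_i).\tag{6}$$

Up to a factor independent of $\lambda$,
$$g(\lambda)=\exp\Big(\tfrac12\sum_iS_i(\lambda)\big(\langle Y_i\rangle_\phi-\langle Y_i\rangle_\psi\big)+b(\rho)\Big).$$
So adding a particle at $s=0$ does not change $g$, and neither does moving a particle within $[L,L+1]$. For a particle $(i,s)$ with $s<L$,
$$\partial_sg=g\cdot\big(\tfrac12\langle Y_i\rangle_\phi-\tfrac12\langle Y_i\rangle_\psi+b(Y_i+R_i)\big)=g\cdot\big(a(Y_i)+b(R_i)\big).$$

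Let $\mathbb E_\lambda$ denote expectation under $\nu_\psi$. We apply (2), then the fundamental theorem of calculus, and then (1):
$$\begin{aligned}
\int\dot\nu_\psi\,g\,d\lambda
&=2t\sum_i\int_0^{L+1}w_\psi(i,s)\,\mathbb E_\lambda\big[g(\lambda+(i,s))-g(\lambda)\big]\,ds\\
&=2t\sum_i\int_0^{L}W_\psi(i,s)\,\mathbb E_\lambda\big[\partial_sg(\lambda+(i,s))\big]\,ds\\
&=\mathbb E_\lambda\Big[g(\lambda)\sum_iB_i\big(a(Y_i)+b(R_i)\big)\Big],
\end{aligned}$$
where
$$B_i=\frac2t\sum_{(i,s)\in\lambda,\ s\le L}\frac{W_\psi(i,s)}{w_\psi(i,s)} .$$
Put $F_\psi=\sum_i(B_i-2tS_i(\Xi))Y_i$. Substituting into (6) gives the exact identity
$$2E_t(\psi,\phi)=\int\langle\Psi_{\psi,t}(\lambda),\Psi_{\phi,t}(\lambda)\rangle\,\Big[\langle F_\psi\psi,\phi-\psi\rangle+J_1+J_2+J_3\Big]\,d\lambda,\tag{7}$$
with
$$J_1=\sum_i(B_i-2tS_i(\Xi))\langle R_i\psi,\phi\rangle,$$
$$J_2=-\sum_i\big(\tfrac12B_i-2tS_i(\Xi)\big)\langle R_i\rangle_\psi,\qquad J_3=-\tfrac12\sum_iB_i\langle R_i\rangle_\phi .$$
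Note that $B_i$ depends on $\psi$ but not on $\phi$.

**Moment bounds.** Now let $\psi$ satisfy the hypotheses of the lemma. Let $\mathbb E$ average over independent $\Xi\sim\mathrm{Poi}(w)$ and $\lambda\sim\mathrm{Poi}(t^2w)$. The key cancellation is
$$\mathbb EB_i=2t\int_0^LW(i,s)\,ds=2t\int_0^{L+1}\bar s\,w(i,s)\,ds=2t\,\mathbb ES_i(\Xi).$$
The coefficients of the $Y_i$ in $F_\psi$ are therefore independent and centered. Since $\|Y_i\psi\|\le1$, (5) gives
$$\mathbb E\|F_\psi\psi\|^2\le\sum_i\Big(4\int_0^L\frac{W^2}{w}\,ds+4t^2\int_0^{L+1}\bar s^2w\,ds\Big)\le8\sigma^2.\tag{8}$$

To control $J_1,J_2,J_3$, put
$$\beta_\psi=\sum_i\big(B_i+2S_i(\Xi)\big),\qquad r_\psi^2=\sum_i\|R_i\psi\|^2 .$$
We have $\beta_\psi\le2N|\lambda|/t+2N|\Xi|$. Here $|\lambda|$ and $|\Xi|$ are Poisson with means at most $t^2N$ and $N$. Hence
$$\mathbb E\beta_\psi^2=O(N^4),\qquad\mathbb E\beta_\psi^4=O(N^8/t^2).$$

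Next, apply (3) to $X$, viewing $\lambda$ and $\Xi$ as one Poisson process on two copies of the particle space. A block of size $j$ contributes
$$\big(t^2+(-t^2)^j\big)\sum_i\int w(i,s)\,(\bar sY_i)^{\otimes j}\,ds .$$
This vanishes for $j=1$. For $j\ge2$ it is a combination of the tensors $Y_i^{\otimes j}$ with total absolute coefficient at most $2t^2L^{j-2}\sigma^2\le t^2(2\sigma)^j$. There are at most $q^q$ partitions of $q$ positions. So every $q$-linear form $\Theta$ with $|\Theta(D_1,\dots,D_q)|\le\prod_j\|D_j\|$ satisfies
$$|\mathbb E\,\Theta(X/m,\dots,X/m)|\le t^2(2q\sigma/m)^q\le t^22^{-q}\qquad(1\le q\le8\ell).$$
This bound uses neither commutativity nor the dimension.

For $j\in\{2,4\}$, the quantity $r_\psi^j$ is a sum of at most $n^{j/2}(2\ell)^j$ such forms, each of degree $j(2\ell-1)$. Thus $\mathbb Er_\psi^j\le t^2\zeta^j$, where $\zeta=2\ell\sqrt n\,2^{1-2\ell}$. With Cauchy–Schwarz, we obtain an absolute constant $C$ such that for all $t\in(0,1]$,
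$$\mathbb E\beta_\psi^2\le CN^4,\qquad\mathbb Er_\psi^2\le\zeta^2,\qquad\mathbb E\beta_\psi^2r_\psi^2\le CN^4\zeta^2.\tag{9}$$

**The algorithm.** Call a unit vector $\psi$ *good for $\Xi$* if each of the four quantities in (8) and (9), averaged over $t\in[0,1]$ and $\lambda\sim\nu_\psi$ with $\Xi$ fixed, is at most $2/\eta$ times its stated bound. The set of good vectors is determined by $\Xi$ and known data. By Markov's inequality, the true state is good with probability at least $1-2\eta$.

Restrict to good $\psi$ and $\phi$, and integrate (7) over $t$. Each summand becomes an inner product of square-integrable functions of $(t,\lambda)$.

- The first is a query term with $u_\psi=\frac12F_\psi\psi\otimes\Psi_{\psi,t}(\lambda)$ and $v_\phi=\Psi_{\phi,t}(\lambda)$. Its size is $O(\sigma/\sqrt\eta)$.
- Each of $J_1$ and $J_2$ pairs a vector determined by $\psi$, of norm at most $\beta_\psi r_\psi$, with a unit vector determined by $\phi$. They give error terms of size $O(N^2\zeta/\sqrt\eta)$.
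- The term $J_3$ pairs $(-B_i/2)_i$, of norm at most $\beta_\psi$, with $(\langle R_i\rangle_\phi)_i$, of norm at most $r_\phi$. It gives an error term of size $O(N^2\zeta/\eta)$.

A choice $\ell=O(\log(N/\eta))$ makes the total error size at most $\eta^2$.

This accounts for $G_1-G_0$. At $t=0$ the population is empty, so $G_0=e^{mb(I)}$. Therefore $G_0=1+E'(\psi,\phi)+\overline{E'(\phi,\psi)}$, where
$$E'(\psi,\phi)=\frac12\int_0^m\langle c(xI,\psi),c(xI,\phi)\rangle\,\langle\psi,\phi-\psi\rangle\,dx$$
is a query term of size at most $m/2$.

Lemma 1 now applies to any finite set of oracles with good states, with $Q=O(\ell\sigma+\sigma/\sqrt\eta)$. It prepares $\Psi_{\psi,1}$ to within $O(\eta)$ using $O(\sigma\eta^{-3}\log(N/\eta))$ queries. We measure $\lambda$ and output the result.

The number of queries does not depend on the finite set. The output law of a $q$-query algorithm is $O(q)$-Lipschitz in the oracle, and $\mathrm{Poi}(w_\psi)$ is uniformly continuous in $\psi$, both in total variation distance. So the algorithm for a sufficiently fine finite net of the good oracles works for all of them.

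The construction depends on $\Xi$ only through the numbers $S_i(\Xi)$. The four averages are jointly continuous in these numbers and $\psi$. We may therefore round the numbers finely, at the cost of a constant factor in the failure probability, and select from countably many circuits.

For every $\Xi$ that makes the true state good, the output is within $O(\eta)$ of $\mathrm{Poi}(w)$. Averaging over $\Xi$ proves the lemma. ∎

### B.2 Proof of Lemma 3

There are $O(K)$ rounds, so the query bound follows from Lemma 2. Put $d_i=\theta-p_i\in[0,1]$, so that $w(i,s)=\mu(s)e^{-\bar sd_i}$. Define
$$V_i=\int_0^L(1+s)^2w(i,s)\,ds,\qquad Z_i=e^{-Ld_i},\qquad V=\sum_iV_i,\qquad Z=\sum_iZ_i.$$
Here $Z_i$ is the mass of the terminal particles of arm $i$.

**The hypotheses of Lemma 2.** We have $\int\mu\le3$ and $\mu\ge T^{-2}$, and $e^{-\bar sd_i}$ is nonincreasing. So $w$ has mass at most $3n$, and $W/w\le3T^2$. Both conditions involving $N$ therefore hold for $\kappa w$ whenever $\kappa\le1/\eta$.

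For $s\le x\le L$ we have $w(i,x)/w(i,s)\le(1+x)/(1+s)$. Hence
$$\frac{\big(\int_s^Lw(i,x)\,dx\big)^2}{w(i,s)}=2\int_s^Lw(i,y)\int_s^y\frac{w(i,x)}{w(i,s)}\,dx\,dy\le\frac{V_i}{1+s}.$$
Also $Z_i^2/w(i,s)\le T^2Z_i/(1+s)$. Together these give
$$\frac{W(i,s)^2}{w(i,s)}\le\frac{2(V_i+T^2Z_i)}{1+s}.$$
The first sum in (5) is at most $V+L^2Z$. So for the intensity $\kappa w$, both sums in (5) are at most $2\kappa(V+T^2Z)\ln(1+T)$.

Call $\kappa\le1/\eta$ *safe* if $\kappa V\le2T^2/\eta^2$ and $\kappa Z\le1/\eta$. By the choice of $\sigma$, Lemma 2 applies at every safe $\kappa$.

**Comparison with an ideal run.** In the ideal run, the initial population is an exact sample of $\mathrm{Poi}(\kappa w)$, and each call to $\mathsf{Regenerate}$ returns an exact independent sample. The initial population is empty with probability at least $1-\eta$. Ignoring the stopping rules, the population at scale $\kappa$ has law $\mathrm{Poi}(\kappa w)$.

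Consider the first unsafe $\kappa$, if there is one. If $\kappa Z>1/\eta$, a terminal particle is present except with probability $e^{-1/\eta}$. Otherwise $\kappa V>2T^2/\eta^2$. The sum of $(1+s)^2$ over nonterminal particles has mean $\kappa V$ and variance at most $4T^2\kappa V$. By Chebyshev's inequality, it exceeds $T^2/\eta^2$ except with probability $8\eta^2$.

Thus, except with probability $O(\eta)$, the ideal run calls $\mathsf{Regenerate}$ only at safe scales. Replacing the ideal calls by real ones, one at a time from last to first, changes the output law by $O(K\eta)$ in total. It remains to check (a)–(c) for the ideal run. Its populations are all contained in one sample of $\mathrm{Poi}(w/\eta)$.

For (a), the terminal particles of arms with $d_i>K/L$ have total intensity at most $ne^{-K}/\eta\le\eta$.

For (b), if some $d_i\le1/L$, then the probability of no terminal particle at $\kappa=1/\eta$ is at most $e^{-1/(e\eta)}=O(\eta)$.

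For (c), we have
$$\int_0^L(1+s)^3e^{-sd_i}\,ds\le16\min\{L,1/d_i\}^4,$$
so the hypothesis of (c) gives $V\le16T^2$. By Markov's inequality, the test in step 3 fires with probability at most $16\eta$. ∎

## Appendix C: Proof Details of the Quantum Lower Bound

### Proof of Theorem 3

**The instances.** Let $P_1$ be the product distribution with biases $p_1,\dots,p_n$. For $2\le i\le k$, obtain $P_i$ by raising the bias of arm $i$ to $p_1+p\Delta_2/2$. Put
$$\xi_i(\omega)=\ln\frac{P_i(\omega)}{P_1(\omega)},\qquad d=\frac{4\Delta_k}{p},\qquad\gamma=2\ln k .$$
Then $\xi_i$ depends only on $\omega_i$, and $|\xi_i|\le d$. We may assume that $\gamma d\le1/2$, since otherwise the claim follows from $T\ge1$. In particular $d\le1/2$.

Expectations over $\omega$ are taken under $P_1$. Since $\mathbb Ee^{\xi_i}=1$, we have $|\mathbb E\xi_i|\le d^2$.

Stop the algorithm after $T$ queries, and accept if it has output arm $1$. A majority vote over a constant number of repetitions gives a test with $O(T)$ queries. For all phases, it accepts $P_1$ with probability at least $63/64$, and accepts each other $P_i$ with probability at most $1/64$. We defer all its measurements to the end.

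**Random phases.** For a coin state $\psi$, use the oracle
$$U=\exp\big(\tfrac\pi2(|\psi\rangle\langle0|-|0\rangle\langle\psi|)\big).$$
Choose the phases independently and uniformly, and regard the algorithm's state as a square-integrable function of them. The Fourier basis $|h\rangle$ is indexed by integer vectors $h=(h_\omega)$. Multiplication by $e^{\mathrm i\varphi_\omega}$ sends $h$ to $h+e_\omega$. Under $P_i$, the operator $|\psi\rangle\langle0|$ becomes
$$V_i:\ |0\rangle|h\rangle\mapsto\sum_\omega\sqrt{P_i(\omega)}\,|\omega\rangle|h+e_\omega\rangle .$$

The unit vector $\Psi_i$ describing the run under $P_i$ starts at $h=0$. During queries it obeys $\dot\Psi_i=K_i\Psi_i$, where
$$K_i=\mathrm{diag}(1,0,-1)\otimes(V_i-V_i^\dagger)$$
and the first factor acts on the control register. The total evolution time is $O(T)$. All other operations are independent of $i$ and act trivially on $h$.

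**The progress measure.** Fix a smooth function $f:\mathbb R\to[0,2]$ with bounded first and second derivatives, such that $f(x)=e^{x/2}$ for $x\le1$. Let $\alpha(x)=1/(1+e^{-\gamma(x-1/2)})$. It satisfies $|\alpha'|\le\gamma\alpha$ and $|\alpha''|\le\gamma^2\alpha$.

Put $Z_0=3\gamma\sqrt k$, and define the following functions of $h$, viewed as diagonal operators:
$$\Lambda_i=\sum_\omega h_\omega\xi_i(\omega),\qquad f_i=f(\Lambda_i),\qquad Z=\sum_{i=2}^k\alpha(\Lambda_i),\qquad\chi=\frac{Z_0}{Z_0+Z}.$$
At most $2Z$ indices have $\Lambda_i>1/2$. We track
$$\Phi=\frac1{k-1}\sum_{i=2}^k\langle\Psi_i|f_i\chi|\Psi_1\rangle .$$

At $h=0$ we have $f_i=1$ and $Z\le ke^{-\gamma/2}=1$, so initially $\Phi\ge3/4$. The accepting projector $\Pi$ commutes with $f_i\chi$, and $\|f_i\chi\|\le2$. So at the end, each summand has modulus at most
$$2\big(\|\Pi\Psi_i\|+\|(I-\Pi)\Psi_1\|\big)\le\tfrac12 .$$

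Only queries change $\Phi$. Put $\Upsilon=\chi\Psi_1$. Then $\|\Upsilon\|\le1$ and $\langle\Upsilon|Z|\Upsilon\rangle\le Z_0$. From
$$f_i\chi K_1-K_if_i\chi=(f_iK_1-K_if_i)\chi+f_i[\chi,K_1]$$
we obtain
$$|\dot\Phi|\le\frac1{k-1}\sum_{i=2}^k\Big(\|(f_iV_1-V_if_i)\Upsilon\|+\|(f_iV_1^\dagger-V_i^\dagger f_i)\Upsilon\|\Big)+4\|[\chi,V_1]\|.\tag{10}$$
We bound the three terms in turn.

**Creating a sample.** The operator $f_iV_1-V_if_i$ sends $|0\rangle|h\rangle$ to
$$\sum_\omega\sqrt{P_1(\omega)}\,\Big(f(\Lambda_i+\xi_i(\omega))-e^{\xi_i(\omega)/2}f(\Lambda_i)\Big)|\omega\rangle|h+e_\omega\rangle .$$
Different $h$ have orthogonal images. The bracket vanishes if $\Lambda_i\le1/2$, and it is always $O(d)$. Therefore
$$\sum_i\|(f_iV_1-V_if_i)\Upsilon\|^2=O\big(d^2\langle\Upsilon|Z|\Upsilon\rangle\big)=O(d^2Z_0).$$
By Cauchy–Schwarz, the first term contributes $O(d\sqrt{Z_0/k})$ to (10).

**Removing a sample.** The operator $f_iV_1^\dagger-V_i^\dagger f_i$ sends $|\omega\rangle|h+e_\omega\rangle$ to $\sqrt{P_1(\omega)}\,c_{i,h}(\omega)|0\rangle|h\rangle$, where
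$$c_{i,h}(\omega)=f(\Lambda_i(h))-e^{\xi_i(\omega)/2}f\big(\Lambda_i(h)+\xi_i(\omega)\big).$$
Taylor's theorem gives $c_{i,h}=-(f/2+f')(\Lambda_i(h))\,\xi_i+O(d^2)$. Hence $c_{i,h}=O(d)$ and $\mathbb Ec_{i,h}=O(d^2)$. The part of the operator that comes from this mean has norm $O(d^2)$.

For fixed $h$, the centered functions $c_{i,h}-\mathbb Ec_{i,h}$ depend on different coins, so they are orthogonal in $L^2(P_1)$. Let $\Upsilon_{\omega,h}$ be the workspace component of $\Upsilon$ at $|\omega\rangle|h\rangle$. Bessel's inequality gives
$$\sum_i\sum_h\Big\|\sum_\omega\sqrt{P_1(\omega)}\,\big(c_{i,h}(\omega)-\mathbb Ec_{i,h}\big)\Upsilon_{\omega,h+e_\omega}\Big\|^2=O(d^2)\sum_{h,\omega}\|\Upsilon_{\omega,h+e_\omega}\|^2=O(d^2).$$
So the second term contributes $O(d/\sqrt k+d^2)$ to (10).

**Moving the cutoff.** Different $h$ again have orthogonal images, so
$$\|[\chi,V_1]\|^2=\sup_h\mathbb E\big(\chi(h+e_\omega)-\chi(h)\big)^2\le\sup_h\frac{\mathbb E\big(Z(h+e_\omega)-Z(h)\big)^2}{(Z_0+Z(h))^2}.$$
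The increment of $Z$ is the sum of the independent terms $\alpha(\Lambda_i+\xi_i)-\alpha(\Lambda_i)$. Since $\gamma d\le1/2$, the function $\alpha$ changes by at most a constant factor over a distance $d$. Each term is therefore $O(\gamma d\,\alpha(\Lambda_i))$, and by Taylor's theorem its mean is $O(\gamma^2d^2\alpha(\Lambda_i))$. Using $\alpha^2\le\alpha$, we get
$$\mathbb E\big(Z(h+e_\omega)-Z(h)\big)^2=O\big(\gamma^2d^2Z(h)+\gamma^4d^4Z(h)^2\big).$$
Hence $\|[\chi,V_1]\|=O(\gamma d/\sqrt{Z_0}+\gamma^2d^2)$.

**Conclusion.** Substituting the three bounds and $Z_0=3\gamma\sqrt k$ into (10) gives
$$|\dot\Phi|=O\big(\sqrt\gamma\,d\,k^{-1/4}+\gamma^2d^2\big).$$
Since $\Phi$ changes by at least $1/4$ in time $O(T)$,
$$T=\Omega\Big(\min\Big\{\frac{k^{1/4}}{\sqrt\gamma\,d},\ \frac1{\gamma^2d^2}\Big\}\Big).$$
With $d=4\Delta_k/p$ and $\gamma=2\ln k$, this is the claimed bound. ∎
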